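# STATIONARITY ON MANIFOLDS FROM HEAVY-TAILED OBSERVATIONS AT THE MEAN-ESTIMATION RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Riemannian stochastic subgradient descent reaches an $\varepsilon$-stationary point with $\widetilde O(\varepsilon^{-2p^*})$ samples when the noise has a finite $p$-th moment, where $1<p\le2$ and $p^*=p/(p-1)$. For general heavy-tailed oracles, the known lower bound has exponent $p^*+2$. The motivating applications, however, supply observations and nonsmooth losses of linear predictions. We determine the sample complexity of this class on compact manifolds: it is $\widetilde\Theta(\varepsilon^{-p^*}\log(1/\delta))$, the cost of estimating one mean. The upper bound is dimension-free and polylogarithmic in the reach and the weak convexity constant. It is attained by empirical minimization over shrinking balls, with each scale skipped on a coin flip, and needs no knowledge of the tails. These minimizations can be expensive, so we also give a polynomial-time Riemannian method that uses $\widetilde O(\varepsilon^{-(p^*+1)})$ observations. At $p=2$, the two results replace the classical $\varepsilon^{-4}$ by $\varepsilon^{-2}$ and $\varepsilon^{-3}$, without smoothness or margin assumptions.

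## 1 INTRODUCTION

Subspace recovery and orthogonal dictionary learning apply a nonsmooth loss to linear measurements of a constrained parameter (Li et al., 2021). They have the form

$$\min_{x\in\mathcal M}f(x),\qquad f(x)=\mathbb E f(x,\zeta),\qquad f(x,\zeta)=\ell(A_\zeta x,\zeta),\tag{1}$$

where $\mathcal M\subset\mathbb R^d$ is a compact manifold, $\ell(\cdot,\zeta)$ is 1-Lipschitz, and $A_\zeta$ is a random matrix. In dual principal component pursuit (DPCP), for instance, $f(X,y)=\|X^\top y\|$ on the Stiefel manifold. We allow infinite variance and assume only

$$\mathbb E\|A_\zeta\|_F^p\le\sigma^p,\qquad 1<p\le2.\tag{2}$$

Anonymous (2026) treats each observation as one call to a subgradient oracle. That work proves that Riemannian stochastic subgradient descent (RSSG) succeeds with $\widetilde O(\varepsilon^{-2p^*})$ calls, and points out that heavy-tailed data and heavy-tailed oracles are distinct models. We ask how much the distinction is worth. How many *observations* does a stationary point of (1) require?

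Reusing data creates a difficulty. With $N$ observations, function values converge uniformly at rate $N^{-1/p^*}$, but subgradients admit no dimension-free uniform convergence (Foster et al., 2018). A data-dependent point can sit on kinks that the population does not have. Even the global empirical minimizer can need $\varepsilon^{-(p^*+2)}$ observations (Proposition 5.3).

Our first method therefore uses only function values. Define the *ball slope*

$$S_R(x)=\frac1R\Big(f(x)-\min_{y\in\mathcal M,\ \|y-x\|\le R}f(y)\Big).\tag{3}$$

If $x^+$ attains this minimum, then

$$\tfrac12S_R(x)+\tfrac12S_R(x^+)\le S_{2R}(x).\tag{4}$$

A fair coin flip between $x$ and $x^+$ thus halves the scale without increasing the expected slope. Empirical minimization in the ball has error proportional to $R$, so every scale has the same statistical cost. Logarithmically many scales lead from global optimality to stationarity.

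Our second method is local. It splits the space into spectral bands of the data and gives each band its own dataset and Gaussian perturbation. Bands of high variance have few dimensions and can be perturbed heavily. Bands of low variance tolerate more overfitting. The two effects balance at every scale.

Table 1: Dimension-free sample sizes for proximal residual $\varepsilon$. The second row concerns general Euclidean oracle problems. The last four rows concern (1)–(2).

| Method or bound | Polynomial time | Samples | $p=2$ |
|---|---|---|---|
| RSSG (Anonymous, 2026) | Yes | $\widetilde O(\varepsilon^{-2p^*})$ | $\varepsilon^{-4}$ |
| Oracle lower bound (Zhang et al., 2020) | – | $\Omega(\varepsilon^{-(p^*+2)})$ | $\varepsilon^{-4}$ |
| Empirical minimizer (Proposition 5.3) | Not in general | $\Omega(\varepsilon^{-(p^*+2)})$ | $\varepsilon^{-4}$ |
| BandRSSG (Theorem 5.5) | Yes | $\widetilde O(\varepsilon^{-(p^*+1)})$ | $\varepsilon^{-3}$ |
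| RandLoc (Theorem 5.1) | Not in general | $\widetilde O(\varepsilon^{-p^*})$ | $\varepsilon^{-2}$ |
| Every estimator (Proposition 5.2) | – | $\Omega(\varepsilon^{-p^*})$ | $\varepsilon^{-2}$ |

We make three contributions.

- We find the minimax sample complexity of stationarity for (1), up to logarithmic factors and with the exact order of dependence on confidence. The estimator adapts to $p$ and $\sigma$ and is also nearly globally optimal.
- We give a polynomial-time method whose sample exponent lies below the oracle lower bound for every $p$.
- We show that ordinary empirical minimization attains neither rate.

## 2 RELATED WORK

**Oracle complexity.** The $\varepsilon^{-4}$ bound for weakly convex problems is due to Davis & Drusvyatskiy (2019) and, on manifolds, to Li et al. (2021). Finite-moment versions appear in Zhu et al. (2026) and Anonymous (2026), whose geometric setting we adopt. Euclidean lower bounds give exponent $4$ under bounded variance (Arjevani et al., 2023) and $p^*+2$ under heavy tails (Zhang et al., 2020). For nonsmooth weakly convex functions, exponent $4$ is necessary even without noise (Li & Pan, 2026). These bounds count oracle calls for general objectives. We count observations and use the structure of (1).

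**Sample complexity of stationarity.** The closest work is Davis & Drusvyatskiy (2022), who obtain a dimension-free $N^{-1/4}$ rate for weakly convex generalized linear models. Ruan (2024) obtains rates of order $\sqrt{d/N}$, up to logarithms, for convex-composite losses. Foster et al. (2018) obtain dimension-free rates under smoothness or a margin condition. Our bounds need neither condition and do not depend on $d$.

**Localization.** Recursive regularization gives nearly optimal stationarity rates for convex problems (Allen-Zhu, 2018; Foster et al., 2019). We borrow its use of fresh data on shrinking neighborhoods. Inequality (4) replaces both convexity and the tuned regularizers. The passage from slopes to subgradients is the argument of Ekeland (1974).

**Adaptive data reuse.** Adding noise to obtain a quadratic gain in the number of adaptive queries comes from Dwork et al. (2015) and Bassily et al. (2016). Feldman & Steinke (2018) calibrate this noise to the variance. Our swapping argument uses a ghost sample, as in Steinke & Zakynthinou (2020). Applied directly to gradients, Gaussian perturbation incurs a dimension factor. We remove it by assigning independent data to spectral bands.

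## 3 PROBLEM SETTING AND GEOMETRIC PRELIMINARIES

Let $\mathcal M$ be a compact smooth embedded submanifold with diameter $D>0$ and reach $\tau$. Write $\Pi_x$ for the projector onto $\mathrm T_x\mathcal M$, $\mathbb B(x,R)$ for the closed Euclidean ball, and $f_\star=\min_{\mathcal M}f$. Set $\partial_{\mathcal M}f(x)=\Pi_x\partial f(x)$, where $\partial$ is the Clarke subdifferential. Minimizers and subgradients are selected measurably.

**Assumption 3.1** (Finite-moment observations). *The learner receives independent copies of $\zeta$ and may evaluate their losses and subgradients at any point. The losses have the form (1), condition (2) holds, and $\mathbb E|f(0,\zeta)|<\infty$.*

The matrix $A_\zeta$ may have any number of rows. Let $G\le\sigma$ be a Lipschitz constant of $f$.

**Assumption 3.2** (Weak convexity). *Each $f(\cdot,\zeta)+\frac{\rho_\zeta}2\|\cdot\|^2$ is convex, where $\rho_\zeta\ge0$ and $\mathbb E\rho_\zeta\le\rho$.*

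On $\mathrm{St}(n,r)$, DPCP satisfies both assumptions with $\rho=0$ and $\|A_y\|_F=\sqrt r\|y\|$, provided $\mathbb E\|y\|^p<\infty$. The dictionary loss $\|X^\top y\|_1$ does so with $\|A_y\|_F=r\|y\|$. Under both assumptions, any selection $g(x,\zeta)\in\partial f(x,\zeta)$ obeys

$$|\langle g(x,\zeta),h\rangle|\le\|A_\zeta h\|\quad(h\in\mathbb R^d),\qquad g(x):=\mathbb E g(x,\zeta)\in\partial f(x).\tag{5}$$

The first property follows from directional derivatives, and the second by averaging the subgradient inequality.

### 3.1 Proximal stationarity

For $x,y\in\mathcal M$, we have $\|(I-\Pi_x)(y-x)\|\le\|y-x\|^2/(2\tau)$ (Federer, 1959). With $q_{\mathcal M}=\rho+G/\tau$, weak convexity therefore gives

$$f(y)\ge f(x)+\langle v,y-x\rangle-\frac{q_{\mathcal M}}2\|y-x\|^2,\qquad v\in\partial_{\mathcal M}f(x),\tag{6}$$

as in Anonymous (2026, Lemma 3.3). Fix a positive $\bar\rho\ge2q_{\mathcal M}$ and define

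$$\Phi(x)=\min_{y\in\mathcal M}\Big\{f(y)+\frac{\bar\rho}2\|y-x\|^2\Big\},\qquad\Theta(x)=\bar\rho\|x-\widehat x\|,$$

where $\widehat x$ attains the minimum. Fermat's rule gives $\operatorname{dist}(0,\partial_{\mathcal M}f(\widehat x))\le\Theta(x)$. The next lemma, proved in Appendix A, relates this residual to (3).

**Lemma 3.3** (Slopes certify stationarity). *Under Assumption 3.1, for every $x\in\mathcal M$ and $R>0$ there is $x'\in\mathcal M$ with*

$$\|x'-x\|\le R/2,\qquad\operatorname{dist}(0,\partial_{\mathcal M}f(x'))\le2S_R(x).$$

*If Assumption 3.2 also holds, then $\Theta(x)\le\max\{4\bar\rho R,\,14S_R(x)\}$.*

### 3.2 Retractions

The polynomial-time method uses a retraction $\mathcal R$ and a constant $C_{\mathcal R}>0$ such that

$$\|\mathcal R_x(\xi)-y\|^2\le\|x-y\|^2+2\langle\xi,x-y\rangle+C_{\mathcal R}\|\xi\|^2\tag{7}$$

for all $x,y\in\mathcal M$ and $\xi\in\mathrm T_x\mathcal M$. Such a constant exists for every globally defined smooth retraction (Anonymous, 2026, Lemma 5.1 with exponent 2). The Stiefel polar retraction has $C_{\mathcal R}=1$ (Li et al., 2021, Lemma 1).

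## 4 METHODS THAT REUSE OBSERVATIONS

Both methods have a base sample size $m$. Throughout,

$$\omega=\sigma m^{-1/p^*},\qquad L=\lceil16\log(16/\delta)\rceil,\qquad\delta\in(0,1).$$

**RandLoc** has $J$ scales $R_j=2^{-j}D$. One run proceeds as follows, with a fresh batch of $m$ observations for each empirical risk.

1. Let $x_0$ minimize an empirical risk over $\mathcal M$.
2. For $j=1,\dots,J$, flip a fair coin. On tails, set $x_j=x_{j-1}$. On heads, let $x_j$ minimize an empirical risk over $\mathcal M\cap\mathbb B(x_{j-1},R_j)$.

Perform $L$ independent runs. For each endpoint, compute the empirical version of $S_{R_J}+S_D$ on each of $L$ further batches. Return the endpoint with the smallest median. The method uses $N=mL(J+2)$ observations.

**BandRSSG** has integer parameters $m\ge2$ and $k\ge1$. Put $b=\lceil\log_2m\rceil$ and $T=mk^2$. Let $\bar A_\zeta$ and $\bar g(x,\zeta)$ equal $A_\zeta$ and $g(x,\zeta)$ when $\|A_\zeta\|_F\le m\omega$, and zero otherwise.

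1. From $m$ pilot observations, form $\widehat\Sigma=m^{-1}\sum_i\bar A_{\zeta_i}^\top\bar A_{\zeta_i}$. For $1\le j\le b$, let $P_j$ be its spectral projector for $(4^{j-1}\omega^2,4^j\omega^2]$.
2. For each $j$, draw an independent dataset $\zeta_{j,1},\dots,\zeta_{j,mk}$.
3. Starting from a deterministic $x_1\in\mathcal M$, draw independent $Z_t\sim N(0,I_d)$ and iterate for $t=1,\dots,T$:

$$g_t=\sum_{j=1}^bP_j\Big(\frac1{mk}\sum_{i=1}^{mk}\bar g(x_t,\zeta_{j,i})+2^j\omega Z_t\Big),\qquad x_{t+1}=\mathcal R_{x_t}(-\eta\,\Pi_{x_t}g_t).\tag{8}$$

The method uses $N=m(1+bk)$ observations. Its sample size grows linearly in $k$, while its number of steps grows quadratically.

## 5 SAMPLE COMPLEXITY UNDER FINITE MOMENTS

### 5.1 The minimax rate

**Theorem 5.1** (High-probability guarantee for RandLoc). *Under Assumption 3.1, with probability at least $1-\delta$, the output $x$ satisfies*

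$$S_{R_J}(x)+\frac{f(x)-f_\star}D\le6(J+21)\,\sigma m^{-1/p^*}.\tag{9}$$

*Suppose Assumption 3.2 also holds and $0<\varepsilon\le\sigma$. Choose*

$$J=\max\{1,\lceil\log_2(4\bar\rho D/\varepsilon)\rceil\},\qquad m=\big\lceil(84(J+21)\sigma/\varepsilon)^{p^*}\big\rceil.$$

*Then $\Theta(x)\le\varepsilon$ and $f(x)-f_\star\le\varepsilon D$ with probability at least $1-\delta$, and*

$$N=O_p\Big((\sigma/\varepsilon)^{p^*}J^{p^*+1}\log(2/\delta)\Big).$$

The reach and the weak convexity constant enter only through the logarithm $J$. Without weak convexity, (9) and Lemma 3.3 still place $x$ within $2^{-J}D$ of a point with a small Clarke subgradient.

RandLoc can also be run from the budget alone. Take $J=\lceil\log_2N\rceil$ and $m=\lfloor N/(L(J+2))\rfloor$. If $m\ge1$, then with probability at least $1-\delta$,

$$\Theta(x)\le\frac{4\bar\rho D}N+C\sigma\log N\Big(\frac{\log N\,\log(2/\delta)}N\Big)^{1/p^*},$$

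where $C$ is absolute. This choice uses none of $p,\sigma,\rho,\tau$ and involves no clipping.

### 5.2 Lower bounds

The usual rare-event construction for mean estimation matches Theorem 5.1 up to powers of $J$.

**Proposition 5.2** (All estimators). *Let $\mathcal M$ be the unit sphere in $\mathbb R^d$ with $d\ge2$, let $\varepsilon\le\sigma/8$, and let $\bar\rho\ge8\varepsilon$. There are two distributions of linear losses, satisfying (2) with $q_{\mathcal M}=4\varepsilon$, such that any estimator attaining $\Theta\le\varepsilon$ with probability $1-\delta$ under both needs*

$$N\ge\tfrac12\big(\sigma/(4\varepsilon)\big)^{p^*}\log\big(1/(2\delta)\big).$$

The first step of RandLoc does not suffice on its own.

**Proposition 5.3** (Empirical minimization). *For $0<\varepsilon\le1/4$, there is a problem on a unit sphere with convex losses, $\sigma=2$, and $\bar\rho=1$ with the following property. If $2\varepsilon^{-p^*}\le N\le\varepsilon^{-(p^*+2)}/4$, then with probability at least $1/2$, every global empirical minimizer has $\Theta\ge\varepsilon/25$.*

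### 5.3 Polynomial-time convergence below the oracle exponent

The iterate $x_t$ depends on all the stored data, so $g_t$ is biased. The next lemma bounds this bias, up to a logarithm, by the error of a single mean estimate from $m$ observations. Its proof does not use the particular update rule.

**Lemma 5.4** (Dimension-free reuse). *Suppose Assumptions 3.1–3.2 hold, and define $g_t$ as in (8). Let the query point $x_t$ and a bounded test vector $h_t$ be measurable functions of $g_1,\dots,g_{t-1}$. Then, for $t\le T$,*

$$\mathbb E\|g_t\|^2\le5m\omega^2,\qquad\big|\mathbb E\langle g_t-g(x_t),h_t\rangle\big|\le34\,b\,\omega\,\big(\mathbb E\|h_t\|^2\big)^{1/2}.$$

Testing against the proximal direction gives the following result.

**Theorem 5.5** (Convergence of BandRSSG). *Suppose Assumptions 3.1–3.2 and (7) hold. Let $\Delta>0$ be an upper bound on $\Phi(x_1)-f_\star$, put $H=\sqrt{C_{\mathcal R}\bar\rho\Delta}$, and take $\eta=\Delta/(Hmk\omega)$. Then*

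$$\frac1T\sum_{t=1}^T\mathbb E\Big[\Theta(x_t)^2+8\bar\rho\big(f(x_t)-\Phi(x_t)\big)\Big]\le(136\,b\,\omega)^2+\frac{28H\omega}k.\tag{10}$$

*For $0<\varepsilon\le\sigma$, let $m\ge2$ be the least integer with $200b\omega\le\varepsilon$, and let $k=\lceil H/\varepsilon\rceil$. The right-hand side is then at most $\varepsilon^2$, and*

$$N=\widetilde O_p\Big((1+H/\varepsilon)(\sigma/\varepsilon)^{p^*}\Big).$$

Both terms on the left of (10) are nonnegative. The computation consists of one eigendecomposition, $T$ retraction steps, and at most $TN$ subgradient evaluations. It is polynomial for each fixed $p$.

**Corollary 5.6** (High probability in polynomial time). *In the setting of Theorem 5.5, suppose $\rho_\zeta$ is available with each observation. Then $L$ independent runs and $L^2$ convex programs produce a point with $\Theta\le252\varepsilon$ with probability at least $1-\delta$. The total number of observations is $L(N+m)$.*

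## 6 CONCLUSION

For nonsmooth losses of linear predictions, stationarity on a compact manifold costs as many observations as mean estimation, up to logarithmic factors. The optimal exponent $p^*$ is half that of the RSSG guarantee, and exponent $p^*+1$ is attainable in polynomial time. Both results need stored observations of the form (1), which is a stronger access model than a general subgradient oracle. We do not know whether a polynomial-time method can remove the remaining factor $1/\varepsilon$.

## A PROOF OF LEMMA 3.3

Write $s=S_R(x)$. If $s=0$, then $x$ is a local minimizer and we take $x'=x$. Otherwise, let $x'$ minimize $f+2s\|\cdot-x\|$ over $\mathcal M\cap\mathbb B(x,R)$. Comparison with $x$ gives

$$2s\|x'-x\|\le f(x)-f(x')\le sR.$$

Thus $\|x'-x\|\le R/2$, and the ball constraint is inactive. Fermat's rule and the Clarke sum rule give $v\in\partial_{\mathcal M}f(x')$ with $\|v\|\le2s$.

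For the second claim, put $u=\|\widehat x-x\|$. We may assume $u>4R$, so that $\|\widehat x-x'\|\le9u/8$. The definition of $\widehat x$ and (6) at $x'$ yield

$$\frac{\bar\rho u^2}2\le f(x)-f(\widehat x)\le sR+2s\cdot\frac{9u}8+\frac{\bar\rho}4\Big(\frac{9u}8\Big)^2\le\frac52su+\frac{81}{256}\bar\rho u^2.$$

Hence $\bar\rho u\le640s/47\le14s$. □

## B DEVIATION AND SELECTION LEMMAS

We use the vector contraction inequality of Maurer (2016). Suppose real functions $\psi_i$ and vector functions $\phi_i$ on a countable set satisfy $|\psi_i(y)-\psi_i(y')|\le\|\phi_i(y)-\phi_i(y')\|$. Then

$$\mathbb E\sup_y\sum_i\epsilon_i\psi_i(y)\le\sqrt2\,\mathbb E\sup_y\sum_i\langle\boldsymbol\epsilon_i,\phi_i(y)\rangle,$$

where the $\epsilon_i$ and the coordinates of the $\boldsymbol\epsilon_i$ are independent uniform signs. For continuous functions, the inequality extends to Euclidean balls.

**Lemma B.1** (Deviation on a ball). *Under Assumption 3.1, let $\widehat f$ be the empirical risk of $m$ observations, and let $E=\widehat f-f$. For fixed $x$ and $R$, and for either sign,*

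$$\mathbb E\sup_{y\in\mathbb B(x,R)}\pm\big(E(y)-E(x)\big)\le2\sqrt2\,R\,\sigma m^{-1/p^*}.$$

*In particular, the oscillation $\sup E-\inf E$ on this ball has expectation at most $6R\omega$.*

*Proof.* Symmetrize, and apply contraction with $\phi_i(y)=A_{\zeta_i}(y-x)$. The left-hand side is at most

$$\frac{2\sqrt2R}m\,\mathbb E\Big\|\sum_iA_{\zeta_i}^\top\boldsymbol\epsilon_i\Big\|\le\frac{2\sqrt2R}m\,\mathbb E\Big(\sum_i\|A_{\zeta_i}\|_F^2\Big)^{1/2}\le\frac{2\sqrt2R}m(m\sigma^p)^{1/p}.$$

The last step bounds the $\ell_2$ norm by the $\ell_p$ norm and applies Jensen's inequality. □

The next lemma is the standard median argument for increasing confidence.

**Lemma B.2** (Selection). *Let $U\ge0$ be a function on $\mathcal M$. Suppose $L$ independent candidates each satisfy $\mathbb EU\le u$. Suppose also that a fresh batch gives an estimate with $\mathbb E|\widehat U(x)-U(x)|\le a$ at every fixed $x$. Then the candidate with the smallest median estimate over $L$ fresh batches satisfies $U\le2u+8a$ with probability at least $1-\delta$.*

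*Proof.* By Markov's inequality, some candidate has $U\le2u$, except with probability $2^{-L}$. Condition on the candidates. Each estimate has error at most $4a$ with probability at least $3/4$. By Hoeffding's inequality, all the medians have this accuracy, except with probability $Le^{-L/8}$. The total failure probability is at most $(L+1)e^{-L/8}\le16e^{-L/16}\le\delta$. □

## C PROOF OF THEOREM 5.1

Consider one run and condition on $x_{j-1}$. Let $\mu(R)$ be the minimum of $f$ on $\mathcal M\cap\mathbb B(x_{j-1},R)$. Let $O_j$ be the oscillation of the $j$-th empirical error on $\mathbb B(x_{j-1},R_j)$. This batch is independent of $x_{j-1}$ and of the coin, so Lemma B.1 gives $\mathbb EO_j\le6R_j\omega$.

On tails,

$$R_jS_{R_j}(x_j)=f(x_{j-1})-\mu(R_j).$$

On heads, $f(x_j)\le\mu(R_j)+O_j$ and $\mathbb B(x_j,R_j)\subset\mathbb B(x_{j-1},2R_j)$. Hence

$$R_jS_{R_j}(x_j)\le\mu(R_j)+O_j-\mu(2R_j).$$

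When we average the two cases, $\mu(R_j)$ cancels. Since $2R_j=R_{j-1}$,

$$\mathbb E\big[S_{R_j}(x_j)\mid x_{j-1}\big]\le S_{R_{j-1}}(x_{j-1})+3\omega.$$

A ball of radius $D$ contains $\mathcal M$, so $\mathbb ES_D(x_0)\le6\omega$. It follows that $\mathbb ES_{R_J}(x_J)\le(3J+6)\omega$.

Step $j$ raises $f$ by at most $O_j$ on heads and leaves it unchanged on tails. Therefore

$$\mathbb Ef(x_J)-f_\star\le6D\omega+\sum_{j=1}^J3R_j\omega\le9D\omega.$$

Set $U=S_{R_J}+S_D$, noting that $S_D=(f-f_\star)/D$. We have shown $\mathbb EU(x_J)\le(3J+15)\omega$. An empirical slope differs from the true slope by at most the oscillation divided by the radius. Thus Lemma B.2 applies with $a=12\omega$, and it gives (9).

For the stated $J$ and $m$, we have $4\bar\rho R_J\le\varepsilon$, and the right-hand side of (9) is at most $\varepsilon/14$. Lemma 3.3 completes the proof. □

## D PROOFS OF THE LOWER BOUNDS

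### D.1 Proof of Proposition 5.2

Put $\pi=(4\varepsilon/\sigma)^{p^*}\le1/4$. Under distribution $i\in\{1,2\}$, the loss is $\sigma\pi^{-1/p}\langle e_i,x\rangle$ with probability $\pi$, and zero otherwise. Then (2) holds and $f(x)=4\varepsilon\langle e_i,x\rangle$.

If $\Theta(x)\le\varepsilon$, then $\|x-\widehat x\|\le1/8$ and $4\varepsilon\sqrt{1-\langle e_i,\widehat x\rangle^2}\le\varepsilon$. Consequently,

$$|\langle e_i,x\rangle|\ge\frac{\sqrt{15}}4-\frac18>\frac1{\sqrt2}.$$

No unit vector satisfies this for both values of $i$. Under either distribution, all $N$ observations vanish with probability $(1-\pi)^N\ge e^{-2\pi N}$. On that event, the estimator has the same law under both. It therefore fails under one of them with probability at least $e^{-2\pi N}/2$. Requiring this to be at most $\delta$ proves the claim. □

### D.2 Proof of Proposition 5.3

Write $x=(t,w)$ on the unit sphere of $\mathbb R^{1+n}$, with $n$ sufficiently large in terms of $\varepsilon$. Put $\pi=\varepsilon^{p^*}$. With probability $\pi$, draw $j$ uniformly from $\{1,\dots,n\}$ and use the loss

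$$\frac\varepsilon\pi\Big(|t+w_j|-\frac t2\Big).$$

Otherwise use the zero loss. The nonzero loss has the form (1) with two rows, equal to $\sqrt5\,\varepsilon/(2\pi)$ times the functionals $t+w_j$ and $t$. Thus $\|A_\zeta\|_F\le2\varepsilon/\pi$, and (2) holds with $\sigma=2$. Also $G\le2\varepsilon$, so $\bar\rho=1$ is admissible. On the sphere,

$$|f-f_0|\le\varepsilon/\sqrt n,\qquad f_0(x)=\varepsilon(|t|-t/2).$$

Let $K$ count the nonzero observations. Then $\Pr(K=0)\le e^{-2}$ and $\Pr(K>\varepsilon^{-2})\le1/4$. For large $n$, with probability at least $1/2$ we have $1\le K\le\varepsilon^{-2}$ and all observed indices are distinct. On this event, a positive multiple of the empirical risk equals

$$\frac1K\sum_{j\text{ observed}}|t+w_j|-\frac t2\ \ge\ \Big(|t|-\sqrt{(1-t^2)/K}\Big)_+-\frac t2.$$

The right-hand side has its unique minimum at $t_0=(K+1)^{-1/2}$. Equality holds there when the observed coordinates of $w$ equal $-t_0$. Every empirical minimizer $x$ therefore has $t=t_0\in[\varepsilon/\sqrt2,1/\sqrt2]$.

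Move from $x$ along a meridian until $t$ has decreased by $\varepsilon/4$. The displacement is at most $\sqrt2\,\varepsilon/4$, and $f_0$ decreases by $\varepsilon^2/8$. Using this point in the definition of $\Phi$ gives

$$\frac{\varepsilon^2}{16}-\frac{2\varepsilon}{\sqrt n}\le f(x)-\Phi(x)\le f(x)-f(\widehat x)\le\frac{3\varepsilon}2\|x-\widehat x\|+\frac{2\varepsilon}{\sqrt n}.$$

For large $n$, this implies $\Theta(x)\ge\varepsilon/25$. □

## E PROOF OF THE REUSE LEMMA

Write $n=mk$ and $\bar g(x)=\mathbb E\bar g(x,\zeta)$. Let $P_0$ be the spectral projector of $\widehat\Sigma$ for $[0,\omega^2]$. Since $\|\widehat\Sigma\|\le m^2\omega^2\le4^b\omega^2$, we have $\sum_{j=0}^bP_j=I$.

### E.1 Moments

The truncation level is $m\omega=\sigma m^{1/p}$. By (2) and (5),

$$\|g(x)-\bar g(x)\|\le\sigma^p(m\omega)^{1-p}=\omega,\qquad\mathbb E\|\bar A_\zeta\|_F^2\le\sigma^p(m\omega)^{2-p}=m\omega^2.\tag{11}$$

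Moreover, $\mathbb E\|\bar A_\zeta\|_F^4\le m^3\omega^4$. Since $n\ge m$, adding the mean and the standard deviation gives

$$\Big\|\frac1n\sum_{i=1}^n\|\bar A_{\zeta_{j,i}}\|_F^2\Big\|_{L^2}\le2m\omega^2.\tag{12}$$

By (5), $\|P_j\bar g(x,\zeta)\|\le\|\bar A_\zeta P_j\|_F$ at every $x$. The bands are orthogonal and independent of the stored data, and $Z_t$ is independent of the past and of all the data. Hence

$$\mathbb E\|g_t\|^2\le\sum_{j=1}^b\mathbb E\|\bar A_\zeta P_j\|_F^2+\mathbb E\sum_{j=1}^b4^j\omega^2\operatorname{tr}P_j\le m\omega^2+4\,\mathbb E\operatorname{tr}\widehat\Sigma\le5m\omega^2.$$

This is the first claim of Lemma 5.4.

### E.2 Transfer from the pilot sample

Let $\chi:[0,\infty)\to[0,\infty)$ be 1-Lipschitz with $\chi(0)=0$. For $m'\ge m$ independent observations and either sign, define

$$W=\sup_{\|u\|\le1}\pm\Big(\frac1{m'}\sum_i\chi(\|\bar A_{\zeta_i}u\|)-\mathbb E\chi(\|\bar A_\zeta u\|)\Big)\ge0.$$

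Lemma B.1 with exponent 2, together with (11), gives $\mathbb EW\le2\sqrt2\,\omega$. Replacing $\zeta_i$ by $\zeta_i'$ changes $W$ by at most $\max\{\|\bar A_{\zeta_i}\|_F,\|\bar A_{\zeta_i'}\|_F\}/m'$. The Efron–Stein inequality then gives $\operatorname{Var}W\le\omega^2$. Therefore

$$\|W\|_{L^2}\le3\omega.\tag{13}$$

First take $\chi(z)=z$. For $u$ in the unit ball of $\operatorname{range}P_0$, the pilot average of $\|\bar A_\zeta u\|$ is at most $\omega$. By (5) and (13),

$$\Big\|\sup_x\|P_0\bar g(x)\|\Big\|_{L^2}\le4\omega.\tag{14}$$

For $j\ge1$, put $\kappa_j=4^j\omega$ and take the Huber function

$$\chi_j(z)=\max_{0\le\theta\le1}\{\theta z-\kappa_j\theta^2/2\}\le\frac{z^2}{2\kappa_j}.$$

On the unit ball of $\operatorname{range}P_j$, the pilot average of $\chi_j(\|\bar A_\zeta u\|)$ is at most $\omega/2$. Apply (13) once to the pilot sample and once to dataset $j$. This yields

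$$\|Y_j\|_{L^2}\le\frac{13}2\omega,\qquad Y_j:=\sup_{u\in\operatorname{range}P_j,\ \|u\|\le1}\frac1n\sum_i\chi_j(\|\bar A_{\zeta_{j,i}}u\|).\tag{15}$$

### E.3 Bias within one band

Fix $j\ge1$ and $t$, and abbreviate $\zeta_i=\zeta_{j,i}$. Draw independent copies $\zeta_1',\dots,\zeta_n'$ that the algorithm never uses. Define

$$D_i=\big\langle\bar g(x_t,\zeta_i)-\bar g(x_t,\zeta_i'),\,P_jh_t\big\rangle.$$

Because the copies are independent of $(x_t,h_t,P_j)$, the bias in band $j$ is

$$\beta_j:=\mathbb E\Big\langle\frac1n\sum_i\bar g(x_t,\zeta_i)-\bar g(x_t),\,P_jh_t\Big\rangle=\frac1n\sum_i\mathbb ED_i.$$

Let $\mathcal D$ consist of the pilot sample, the stored data, and the copies. Given $\mathcal D$, the path $(g_1,\dots,g_T)$ has a positive Lebesgue density $\nu$ on $(\operatorname{range}(I-P_0))^T$. Let $\nu_i$ be the density obtained by swapping $\zeta_i$ with $\zeta_i'$, and put

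$$\theta_i=\frac{\nu-\nu_i}{\nu+\nu_i}=\tanh\Big(\frac12\log\frac\nu{\nu_i}\Big).$$

A fixed path determines $x_t$ and $h_t$. The swap therefore reverses the sign of $D_i$, while preserving both $\nu\nu_i/(\nu+\nu_i)$ and the law of $\mathcal D$. Hence

$$\mathbb E[(1-\theta_i)D_i]=\mathbb E_{\mathcal D}\int D_i\,\frac{2\nu\nu_i}{\nu+\nu_i}=0,\qquad\text{so}\qquad\mathbb ED_i=\mathbb E[\theta_iD_i].\tag{16}$$

We next bound $\theta_i$. Given $\mathcal D$ and the earlier outputs, $g_s$ is Gaussian. The swap shifts its mean only within band $j$, where the noise has standard deviation $2^j\omega$. Thus

$$\log\frac\nu{\nu_i}=\sum_{s=1}^T\Big(\langle a_s,Z_s\rangle+\tfrac12\|a_s\|^2\Big),\qquad a_s=\frac{P_j\big(\bar g(x_s,\zeta_i)-\bar g(x_s,\zeta_i')\big)}{n\,2^j\omega}.$$

The vectors $a_s$ are predictable given $\mathcal D$. Since $T/n^2=1/m$,

$$\sum_{s=1}^T\|a_s\|^2\le v_i:=\frac{\big(\|\bar A_{\zeta_i}\|_F+\|\bar A_{\zeta_i'}\|_F\big)^2}{m\,4^j\omega^2}.$$

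Given $\mathcal D$, the martingale sum is sub-Gaussian with variance proxy $v_i$, so its fourth moment is at most $16v_i^2$. Using $|\tanh z|\le\min\{1,|z|\}$, we get

$$\mathbb E[\theta_i^4\mid\mathcal D]^{1/2}\le\min\{1,\sqrt{v_i}+v_i/4\}^2\le2v_i.$$

Conditional Minkowski and (12) now give

$$\Big\|\frac1n\sum_i\theta_i^2\Big\|_{L^2}\le2\Big\|\frac1n\sum_iv_i\Big\|_{L^2}\le16\cdot4^{-j}.\tag{17}$$

Let $u=P_jh_t/\|h_t\|$, with $u=0$ when $h_t=0$. By (5) and the definition of $\chi_j$,

$$|\theta_iD_i|\le\|h_t\|\Big(\kappa_j\theta_i^2+\chi_j(\|\bar A_{\zeta_i}u\|)+\chi_j(\|\bar A_{\zeta_i'}u\|)\Big).$$

Average over $i$ and apply Cauchy–Schwarz. The bound (15) also holds for the copies, so (15)–(17) yield

$$|\beta_j|\le(16+13)\,\omega\,\big(\mathbb E\|h_t\|^2\big)^{1/2}.\tag{18}$$

### E.4 Summing the bands

The fresh noise $Z_t$ has zero expected inner product with any vector determined by the past and the data. Consequently,

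$$\mathbb E\langle g_t-g(x_t),h_t\rangle=\sum_{j=1}^b\beta_j-\mathbb E\langle P_0\bar g(x_t),h_t\rangle+\mathbb E\langle\bar g(x_t)-g(x_t),h_t\rangle.$$

By (18), (14), and (11), the absolute value is at most $(29b+5)\,\omega\,(\mathbb E\|h_t\|^2)^{1/2}$. Since $b\ge1$, Lemma 5.4 follows. □

## F PROOFS OF THE POLYNOMIAL-TIME BOUNDS

### F.1 Proof of Theorem 5.5

Put $\Theta_t=\Theta(x_t)$, $\Gamma_t=\bar\rho(f(x_t)-\Phi(x_t))$, and $h_t=\bar\rho\,\Pi_{x_t}(\widehat x_t-x_t)$. Then $h_t$ is a bounded function of $x_t$, and $\|h_t\|\le\Theta_t$. Testing $\Phi(x_{t+1})$ at $\widehat x_t$ and using (7) gives

$$\Phi(x_{t+1})-\Phi(x_t)\le\eta\langle g_t,h_t\rangle+\tfrac12\bar\rho C_{\mathcal R}\eta^2\|g_t\|^2.$$

By (5), (6), and $\bar\rho\ge2q_{\mathcal M}$,

$$\langle g(x_t),h_t\rangle\le\bar\rho\Big(f(\widehat x_t)-f(x_t)+\frac{q_{\mathcal M}}2\|\widehat x_t-x_t\|^2\Big)\le-\Gamma_t-\frac{\Theta_t^2}4.$$

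Set $\beta=34b\omega$. Lemma 5.4 and the inequality $\beta z\le z^2/8+2\beta^2$ imply

$$\mathbb E\big[\Phi(x_{t+1})-\Phi(x_t)\big]\le-\frac\eta8\,\mathbb E\big[\Theta_t^2+8\Gamma_t\big]+2\eta\beta^2+\frac52\bar\rho C_{\mathcal R}\eta^2m\omega^2.$$

Since $\Phi\ge f_\star$, summation gives

$$\frac1T\sum_{t=1}^T\mathbb E\big[\Theta_t^2+8\Gamma_t\big]\le16\beta^2+\frac{8\Delta}{\eta T}+20\bar\rho C_{\mathcal R}\eta m\omega^2.$$

For the stated stepsize, the last two terms equal $8H\omega/k$ and $20H\omega/k$. This proves (10). With the stated $m$ and $k$, the bound is at most $(0.68^2+0.14)\varepsilon^2<\varepsilon^2$. Finally, $m=\widetilde O_p((\sigma/\varepsilon)^{p^*})$ and $N=m(1+bk)$. □

### F.2 Proof of Corollary 5.6

Let $R=\varepsilon/\bar\rho$, and take a uniformly random iterate from each run. The definition of $\Phi$ gives

$$S_R(x)\le\frac{f(x)-\Phi(x)}R+\frac{\bar\rho R}2.$$

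By (10), each candidate therefore has $\mathbb ES_R\le\varepsilon$.

For a fresh batch of size $m$, let $\widehat\rho$ be the average of the $\rho_\zeta$, and define

$$\widehat U(x)=\frac1R\max_{h\in\mathrm T_x\mathcal M,\ \|h\|\le R}\Big\{\widehat f(x)-\widehat f(x+h)-\frac{\widehat\rho}2\|h\|^2\Big\}.$$

This maximizes a concave function over a Euclidean ball, so the ellipsoid method evaluates it to accuracy $\varepsilon$ in polynomial time.

The sets $\mathcal M\cap\mathbb B(x,R)$ and $(x+\mathrm T_x\mathcal M)\cap\mathbb B(x,R)$ are within Hausdorff distance $R^2/(2\tau)$. One direction is Federer's inequality. For the other, follow the geodesic with initial velocity $h$ for unit time; its ambient curvature is at most $1/\tau$ (Niyogi et al., 2008, Proposition 6.1).

By Lemma B.1, the computed value thus estimates $S_R(x)$ with expected absolute error at most

$$6\omega+\frac{GR}{2\tau}+\frac{\rho R}2+\varepsilon\le2\varepsilon.$$

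Lemma B.2 selects a point with $S_R\le18\varepsilon$ with probability at least $1-\delta$. Lemma 3.3 then gives $\Theta\le252\varepsilon$. □
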